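\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\com}{\mathcal{COM}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eras}{{\ast}}

\title{Levenshtein's Sequence Reconstruction Problem and Its Reduction to a Single Channel with Erasures and Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polymer-based memory returns many erroneous copies of a stored word, and its alphabet may be large compared with the length of the word. Most results on the list size in Levenshtein's reconstruction problem, however, fix the alphabet and let the length grow. We consider $N$ distinct outputs of channels which make at most $t_e$ erasures and $t_s$ substitutions, where $t=t_e+t_s$ is at most the length $n$. We prove that for every $q$-ary code and every $N$, the largest list has, up to a factor $2^{22t}$, the size of the largest list for a \emph{single} channel whose numbers of erasures and substitutions range over an explicit set determined by $N$. The factor is independent of $n$, $q$ and $N$, and it cannot be made subexponential in $t$. As a consequence, we determine the worst-case list size for a given minimum distance up to a factor $2^{O(t)}$, for all $n$, $q$ and $N$. We also reduce list reconstruction algorithmically to single-channel list decoding. For substitution channels and $N\le q^k$, the number of decoder calls is bounded in terms of $k$ alone.
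\end{abstract}

\section{Introduction}\label{SecIntro}

In Levenshtein's sequence reconstruction problem \cite{Lev}, a receiver gets $N$ different erroneous copies of one codeword, each from its own channel, and lists the codewords which explain all of them. A small example shows what the extra copies can accomplish. Let every word of $\Z_3^3$ be a codeword, and allow two substitutions per channel. Suppose that $000$, $100$ and $200$ arrive. Whatever the first transmitted symbol was, some channel has spent a substitution on it. The list therefore consists of the words which match $\eras00$ with at most one error. The three channels thus act as one channel with one erasure and one substitution. Similarly, the seven words of weight at most one act as the output $000$ of one channel with one substitution. Lists are not always this simple: the outputs $000$, $111$ and $222$ leave the six permutations of $012$. We ask whether, in the worst case, $N$ channels nevertheless always act as one channel with suitable numbers of erasures and substitutions.

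The question is suggested by the work of Junnila, Laihonen and Lehtil\"a \cite{JLLq}, who studied large alphabets with polymer-based storage in mind. For channels with erasures only, they showed that the worst-case list size is exactly the size of an optimal code on $a$ coordinates, where $a$ is determined by $N$ \cite[Theorem 2]{JLLq}. In that case, $N$ channels act as one channel with $a$ erasures. For erasures and substitutions together they found the number of channels needed for unique reconstruction \cite[Theorem 5]{JLLq}.

We now fix the notation. Let $q\ge2$ and $\Sigma=\Z_q\cup\{\eras\}$, where $\eras$ marks an erasure. The set of erased coordinates of $\bz\in\Sigma^n$ is $E(\bz)$, and $d(\cdot,\cdot)$ is the Hamming distance over $\Sigma$. We write
$$\Delta(\bz,\by)=|\{i\mid y_i\neq\eras \text{ and } y_i\neq z_i\}|,\qquad K_p(\bz)=\{\bx\in\Z_q^n\mid\Delta(\bx,\bz)\le p\}.$$
We call $K_p(\bz)$ a \emph{ball}; it consists of the words which match $\bz$ with at most $p$ substitutions. If $|E(\bz)|=f$, then any two of its words are at distance at most $f+2p$. For $X\subseteq\Z_q^n$, put
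$$L_X(f,p)=\max\{|X\cap K_p(\bz)| \mid \bz\in\Sigma^n,\ |E(\bz)|=f\}.$$
For a code $C$, that is, a nonempty subset of $\Z_q^n$, the number $L_C(f,p)$ is the classical list size for one channel with $f$ erasures and $p$ substitutions. Following \cite{JLLq}, let
$$V_q(n,r)=\sum_{j=0}^r\binom nj(q-1)^j,\qquad V_q(n,a_1,a_2)=\sum_{i=0}^{a_1}\binom ni V_q(n-i,a_2),$$
where empty sums and terms with $i>n$ are zero.

Throughout the paper, each channel makes at most $t_e$ erasures and at most $t_s$ substitutions. We put $t=t_e+t_s$ and $\lambda=n/t$, and we assume that $1\le t\le n$ and $1\le N\le V_q(n,t_e,t_s)$. The letter $Y$ denotes a set of $N$ distinct outputs of one codeword, and its list is
$$T(Y)=C\cap\bigcap_{\by\in Y}K_{t_s}(\by).$$
The largest value of $|T(Y)|$ is $\LL_C(N)$. The largest value of $\LL_C(N)$ over all codes with minimum distance at least $d\geq1$ is $\LL(d,N)$.

Earlier work on these quantities mostly concerns $t_e=0$ and $d=2e+1$, with $t=e+\ell$. List reconstruction was introduced by Yaakobi and Bruck \cite{YB}. For $q=2$, fixed $t$ and $V_2(n,\ell-a-1)<N\le V_2(n,\ell-a)$, the worst-case list size is $\Theta(n^a)$ \cite{JLL1}. In the same range of $N$, a binary code satisfies $\LL_C(N)\le2^{\ell-a}L_C(0,e+a)$ \cite[Theorem 21]{JLL2}. The latter is the closest predecessor of our main theorem, and its extension to larger alphabets is proposed in \cite{JLLq}. For $q\ge3$, the following is known.

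\begin{theorem}[Theorems 6, 10 and 11 of \cite{JLLq}]\label{ThmKnown}
Let $t_e=0$, $t=e+\ell$, $\ell\ge1$ and $q\ge3$. If $N\le V_q(n,\ell-1)$, then $\LL(2e+1,N)\ge\lfloor n/(e+1)\rfloor$. If $N=V_q(n,\ell-1)+1$ and $n$ is large enough in terms of $q$ and $t$, then $\LL(2e+1,N)=\ell(q-1)+1$.
\end{theorem}

For $\ell\ge2$, the length required in \cite{JLLq} is at least exponential in $q$. More recently, the intersection of $q$-ary Hamming balls with given centres was computed in \cite{JLLP}, where the largest intersection of three balls is found for large $n$. The exponential growth rate for three balls is studied in \cite{VWV}. To our knowledge, even the order of magnitude of $\LL(d,N)$ has been unknown when both $n$ and $q$ vary.

To state our answer, call a pair $(f,p)$ of nonnegative integers a \emph{type} if $p\le t_s$ and $f+p\le t$. We say that a type is \emph{admissible} if $N\le M(f,p)$, where
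\begin{equation}\label{EqM}
M(f,p)=\sum_{j=0}^f\binom fj q^{f-j}\,V_q(n-f,\,t_e-j,\,t_s-p-f+j).
\end{equation}
For $t_e=0$ this is simply $M(f,p)=q^fV_q(n-f,t-f-p)$. The type $(0,0)$ is always admissible. Let
$$\Lambda_C(N)=\max\{L_C(f,p)\mid (f,p)\text{ is admissible}\}.$$
Our main result, Theorem~\ref{ThmMain}, is that every code satisfies
$$\Lambda_C(N)\le\LL_C(N)\le2^{22t}\Lambda_C(N).$$
Nothing is lost in the number of channels: the same $N$ appears on both sides. This matters because one extra channel can change the order of the list size, as Theorem~\ref{ThmKnown} shows. We have not optimized the constant $22$, and in the special cases above the constants of \cite{JLL2,JLLq} are better than ours.

The paper is organized as follows. Section~\ref{SecBalls} collects the properties of balls that we need. In Section~\ref{SecMain}, we prove the main theorem and show that an exponential factor is necessary. In Section~\ref{SecDistance}, we derive a formula for $\LL(d,N)$, up to a factor $2^{O(t)}$, together with the exact numbers of channels above which the list is bounded in $n$, in $q$, or in both. Section~\ref{SecDecoding} gives a decoding algorithm, and Section~\ref{SecConclusion} concludes.

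\section{Balls with erasures in the centre}\label{SecBalls}

The balls $K_p(\bz)$ are the anticodes which appear in the diametric theorem of Ahlswede and Khachatrian \cite{AK}, although we do not use that theorem. We say that $K_p(\bz)$ has type $(|E(\bz)|,p)$, and we associate with it the set
$$O_p(\bz)=\{\by\in\Sigma^n\mid |E(\by)|\le t_e,\ \Delta(\bz,\by)\le t_s-p\}.$$
Sorting its words by the number $j$ of their erasures in $E(\bz)$ gives $|O_p(\bz)|=M(f,p)$. The function $\Delta$ is not symmetric, but $\Delta(\bx,\by)\le\Delta(\bx,\bz)+\Delta(\bz,\by)$ holds coordinate by coordinate. Hence every word of $O_p(\bz)$ is a possible output of every word of $K_p(\bz)$. If the type is admissible, then we may choose $Y\subseteq O_p(\bz)$, and so
\begin{equation}\label{EqLower}
\LL_C(N)\ge\Lambda_C(N).
\end{equation}

We will often use the estimates
\begin{equation}\label{EqBinom}
\lambda^k\le\binom{n-f}{k}\le\binom nk\le3^t\lambda^k\qquad(f,k\ge0,\ f+k\le t).
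\end{equation}
The first holds since $(n-f)/k\ge(n-f)/(t-f)\ge\lambda$ for $k\ge1$. The last holds since $t^k/k!\le3^t$. Our first lemma gives the order of $M(f,p)$.

\begin{lemma}\label{LemSize}
For a type $(f,p)$, let $\Psi(f,p)=q^{t_s-p}\lambda^{t-f-p}$. Then $2^{-t}\Psi(f,p)\le M(f,p)\le9^t\Psi(f,p)$.
\end{lemma}
\begin{proof}
Let $|E(\bz)|=f$, and let $S$ be a set of $t-f-p$ coordinates outside $E(\bz)$. Then $S\cup E(\bz)$ has $t_e+(t_s-p)$ elements. Starting from $\bz$, erase the first $t_e$ of them, and write in each of the others a symbol of $\Z_q$ different from $z_i$. The resulting word lies in $O_p(\bz)$ and determines $S$. By \eqref{EqBinom}, $M(f,p)\ge\lambda^{t-f-p}(q-1)^{t_s-p}\ge2^{-t}\Psi(f,p)$.

Conversely, let $\by\in O_p(\bz)$. Every coordinate with $z_i=\eras$ or $y_i\ne z_i$ is erased in $\by$ or counted by $\Delta(\bz,\by)$. There are thus at most $t-p$ such coordinates, and they lie in $S\cup E(\bz)$ for some $S$ as above. We have at most $3^t\lambda^{t-f-p}$ choices for $S$. There are at most $3^t$ ways to declare each coordinate of $S\cup E(\bz)$ erased, counted or neither, and at most $q^{t_s-p}$ choices for the counted symbols.
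\end{proof}

For types we write $(f',p')\preceq(f,p)$ if $p'\le p$ and $f'+p'\le f+p$. Next we cover a ball by balls of a smaller type without looking at the outputs.

\begin{lemma}\label{LemCover}
If $(f',p')\preceq(f,p)$, then $M(f',p')\ge M(f,p)$, and for every $X\subseteq\Z_q^n$ we have
$$L_X(f,p)\le3^t\,q^{f+p-f'-p'}\lambda^{p-p'}L_X(f',p').$$
\end{lemma}
\begin{proof}
Let $|E(\bz)|=f$ and $j=p-p'$. Erase $j$ further coordinates of $\bz$ in all possible ways, and then fill the first $f+j-f'$ erased coordinates with symbols of $\Z_q$ in all possible ways. This gives at most $3^t\lambda^jq^{f+j-f'}$ words $\bz'$ with $f'$ erasures. Every $\bx\in K_p(\bz)$ lies in some $K_{p'}(\bz')$: erase as many coordinates counted by $\Delta(\bx,\bz)$ as possible, and fill with the symbols of $\bx$. Moreover, $\Delta(\bz',\by)\le\Delta(\bz,\by)+j$ for all $\by$, so that $O_p(\bz)\subseteq O_{p'}(\bz')$.
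\end{proof}

An output outside $O_p(\bz)$ allows one step downwards at a cost independent of $n$ and $q$. The argument is a version, with erasures, of the branching used for the closest string problem by Gramm, Niedermeier and Rossmanith \cite{GNR}.

\begin{lemma}\label{LemBranch}
Let $K_p(\bz)$ have type $(f,p)$, and let $\Delta(\bz,\by)>t_s-p$. Then $K_p(\bz)\cap K_{t_s}(\by)$ is covered by at most $d(\bz,\by)+1$ balls. Each is obtained either by filling one erased coordinate of $\bz$, or by erasing one more coordinate and lowering the radius by one.

Consequently, if $X=T(Y)$ and $(f,p)$ is not admissible, then
\begin{equation}\label{EqBranch}
L_X(f,p)\le3^t\max\{L_X(f-1,p),\,L_X(f+1,p-1)\},
\end{equation}
where a term with a negative argument is omitted.
\end{lemma}
\begin{proof}
Let $D$ be the set of coordinates in which $\bz$ and $\by$ differ. We take the following balls, using (b) and (c) only if $p\ge1$.
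\begin{itemize}
\item[(a)] For each $i\in D\cap E(\bz)$, write $y_i$ in coordinate $i$ and keep the radius $p$.
\item[(b)] For each $i\in D\setminus E(\bz)$, erase coordinate $i$ and use the radius $p-1$.
\item[(c)] Erase one arbitrary coordinate outside $E(\bz)$ and use the radius $p-1$.
\end{itemize}
Suppose that $\bx\in K_p(\bz)$ lies in none of them. By (c), $\Delta(\bx,\bz)=p$. By (b), the $p$ coordinates counted here lie outside $D$, and hence they are also counted by $\Delta(\bx,\by)$. A coordinate $i$ counted by $\Delta(\bz,\by)$ lies in $D$ and satisfies $x_i\ne y_i$. Indeed, this follows from (a) if $z_i=\eras$, and from $x_i=z_i$ otherwise. Thus $\Delta(\bx,\by)\ge p+\Delta(\bz,\by)>t_s$, which proves the first claim.

For the second claim, let $K_p(\bz)$ attain $L_X(f,p)$. As $|O_p(\bz)|<N$, some $\by\in Y$ has $\Delta(\bz,\by)>t_s-p$. Both $\bz$ and $\by$ are within distance $t$ of a word of $X\cap K_p(\bz)$. Therefore $d(\bz,\by)+1\le2t+1\le3^t$.
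\end{proof}

\section{The list size of an arbitrary code}\label{SecMain}

Repeated use of Lemma~\ref{LemBranch} already bounds $\LL_C(N)/\Lambda_C(N)$ by $t^{O(t)}$; see Section~\ref{SecDecoding}. To get an exponential factor, we first find a type which is admissible up to a factor $2^{O(t)}$ in the number of channels. Then we make up for the missing channels. In this section we fix $C$ and $Y$, and we write $X=T(Y)$ and $\Lambda=\Lambda_C(N)$. Observe that $L_X(f,p)\le\Lambda$ for every admissible type.

\begin{lemma}\label{LemRectangle}
There is a type $(f,p)$ such that $L_X(f,p)\ge12^{-t}|X|$ and $M(f,p)\ge18^{-t}N$.
\end{lemma}
\begin{proof}
Fix $\bc\in X$. To each $(\bx,\by)\in X\times Y$ we attach a pair $(\bz,p)$ by a majority vote. Let $z_i$ be the symbol which occurs at least twice among $c_i,x_i,y_i$, and let $z_i=\eras$ if these three are distinct. Put $p=\Delta(\bx,\bz)$. We have
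$$\Delta(\bx,\bz)+\Delta(\bz,\by)=\Delta(\bx,\by)\le t_s.$$
The equality is clear in a coordinate with $z_i\in\{x_i,y_i\}$. In any other coordinate we have $z_i=\eras\ne y_i\ne x_i$, and both sides gain one. Hence $\bx\in K_p(\bz)$ and $\by\in O_p(\bz)$. Since $|E(\bz)|\le|E(\by)|+\Delta(\bz,\by)\le t-p$, the pair $(|E(\bz)|,p)$ is a type.

We always have $z_i\in\{c_i,x_i,\eras\}$, and $z_i=c_i$ if $x_i=c_i$. As $d(\bc,\bx)\le2t$, a given $\bx$ gives rise to at most $9^t$ pairs $(\bz,p)$. In the same way, $d(\bc,\by)\le t$ shows that a given $\by$ gives rise to at most $3^t(t+1)\le6^t$ pairs.

For each pair that occurs, let $\alpha(\bz,p)$ and $\beta(\bz,p)$ be the proportions of the words of $X$ and of $Y$, respectively, which give rise to it. Summing over these pairs, we obtain
$$\sum\alpha\le9^t,\qquad\sum\beta\le6^t,\qquad\sum\alpha\beta\ge1.$$
If every pair had $\alpha<12^{-t}$ or $\beta<18^{-t}$, then we would have $\sum\alpha\beta<12^{-t}6^t+18^{-t}9^t\le1$. So some pair has $\alpha\ge12^{-t}$ and $\beta\ge18^{-t}$, and its type is as claimed.
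\end{proof}

Lowering $p$ by one multiplies $\Psi(f,p)$ by $q\lambda$, and it costs essentially the same factor in Lemma~\ref{LemCover}. This lets us recover the missing channels until $p$ reaches zero. For $p=0$ we need a different argument. It uses a planted sample, an idea which we borrow from the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}.

\begin{lemma}\label{LemPlanted}
If $0\le b<f\le t$ and $(b,0)$ is not admissible, then $L_X(f,0)\le16^tL_X(b,0)$.
\end{lemma}
\begin{proof}
Suppose on the contrary that $X'=X\cap K_0(\bz)$ has more than $16^tL_X(b,0)$ words, where $F=E(\bz)$ has size $f$. Put $g=f-b$, and let $I(\bx,\bw)=\{i\in F\mid x_i=w_i\}$. The words of $X'$ which agree with a word $\bw$ on a given $g$-subset of $F$ lie in one ball of type $(b,0)$. Hence
\begin{equation}\label{EqFew}
|\{\bx\in X'\mid |I(\bx,\bw)|\ge g\}|\le2^tL_X(b,0)\qquad\text{for every }\bw\in\Sigma^n.
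\end{equation}
We can therefore choose greedily a set $W\subseteq X'$ of $8^t$ words such that $|I(\bx,\bx')|\le g-1$ for all distinct $\bx,\bx'\in W$.

Let $\delta(\by)=\Delta(\bz,\by)-t_s$. For $\bx\in K_0(\bz)$ we have $\Delta(\bx,\by)=\Delta(\bz,\by)-|I(\bx,\by)|$. Thus
\begin{equation}\label{EqAgree}
|I(\bx,\by)|\ge\delta(\by)\qquad\text{for all }\bx\in X'\text{ and }\by\in Y.
\end{equation}
Together with \eqref{EqFew}, this gives $\delta(\by)\le g-1$ for all $\by\in Y$.

Fix a $g$-subset $G\subseteq F$, and let $\bz'$ be obtained from $\bz$ by writing zeros on $G$. A word $\by$ with at most $t_e$ erasures lies in $O_0(\bz')$ if and only if it has at least $\delta(\by)$ zeros on $G$. Divide the words with at most $t_e$ erasures into classes according to their restriction outside $F$ and their number of erasures in $F$. We will show that each class $U$ satisfies
\begin{equation}\label{EqClass}
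|Y\cap U|\le|O_0(\bz')\cap U|.
\end{equation}
Summing over the classes then gives $N\le M(b,0)$, a contradiction.

Let the words of $U$ have $j$ erasures in $F$. The value $\delta=\delta(\by)$ is constant on $U$. If $\delta\le0$, then $U\subseteq O_0(\bz')$, and if $\delta\ge g$, then $Y\cap U=\emptyset$. So we may assume that $1\le\delta\le g-1$. We make three independent random choices:
\begin{itemize}
\item a uniform pair $(\bx,\bu)\in W\times\Z_q^F$ such that $\bx$ \emph{avoids} $\bu$, that is, $x_i\ne u_i$ for all $i\in F$;
\item a set $R\subseteq F$ which contains each coordinate independently with probability $1/q$;
\item a uniform $j$-subset $J\subseteq F$.
\end{itemize}
Put $Q=R\setminus J$. Let $\by\in U$ have $y_i=\eras$ on $J$, $y_i=x_i$ on $Q$, and $y_i=u_i$ on the rest of $F$. Given $\bx$ and $J$, the unerased symbols of $\by$ on $F$ are independent and uniform. Hence $\by$ is uniform on $U$.

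For $S\subseteq F$, the probability $\pi(|S|)=\Pr(|Q\cap S|\ge\delta)$ depends only on $|S|$, and it is nondecreasing. The set of zeros in $F$ of a uniform word of $U$ has the same distribution as $Q$. Therefore $|O_0(\bz')\cap U|=\pi(g)|U|$, and it remains to prove that $\Pr(\by\in Y)\le\pi(g)$.

Call $(\bx,\bu)$ \emph{bad} if $\bx$ is the only word of $W$ which avoids $\bu$. There are $8^t(q-1)^f$ pairs in total, and at most $q^f$ of them are bad. So the pair is bad with probability at most $4^{-t}$.

Now condition on $(\bx,\bu)$; this does not change the distribution of $Q$. If the pair is not bad, fix another word $\bx'\in W$ which avoids $\bu$. Then $I(\bx',\by)=Q\cap I(\bx,\bx')$, and by \eqref{EqAgree} the event $\by\in Y$ has conditional probability at most $\pi(g-1)$. If the pair is bad, then $I(\bx,\by)=Q$ gives the bound $\pi(f)$. Altogether,
\begin{equation}\label{EqPi}
\Pr(\by\in Y)\le\pi(g-1)+4^{-t}\pi(f).
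\end{equation}

Finally, take a $\delta$-subset $S\subseteq G$ and $i\in S$, and let $\sigma=\Pr(S\subseteq Q)$. The union bound gives $\pi(f)\le2^t\sigma$. If $R=S$ and $J\cap S=\emptyset$, then $Q$ has $\delta$ elements in $G$ but only $\delta-1$ in $G\setminus\{i\}$. Consequently,
$$\pi(g)-\pi(g-1)\ge\Pr(R=S,\ J\cap S=\emptyset)=(1-1/q)^{f-\delta}\sigma\ge2^{-t}\sigma\ge4^{-t}\pi(f).$$
With \eqref{EqPi}, this proves \eqref{EqClass}.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{ThmMain}
Let $q\ge2$, $1\le t=t_e+t_s\le n$ and $1\le N\le V_q(n,t_e,t_s)$. Every code $C\subseteq\Z_q^n$ satisfies
$$\Lambda_C(N)\le\LL_C(N)\le2^{22t}\Lambda_C(N).$$
\end{theorem}
\begin{proof}
The lower bound is \eqref{EqLower}. For the upper bound, we first observe that
\begin{equation}\label{EqZero}
L_X(f,0)\le48^t\Lambda\qquad\text{for all }0\le f\le t.
\end{equation}
This is clear if $(f,0)$ is admissible. Otherwise, let $b$ be the least integer for which $(b,0)$ is not admissible, so that $1\le b\le f$. Lemma~\ref{LemPlanted} and \eqref{EqBranch} give $L_X(f,0)\le16^tL_X(b,0)\le48^tL_X(b-1,0)\le48^t\Lambda$.

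Now let $(f,p)$ be the type from Lemma~\ref{LemRectangle}, and put $\Gamma=324^t$. By Lemma~\ref{LemSize}, $\Psi(f,p)\ge162^{-t}N$. By the same lemma, every type $(f',p')$ with $\Psi(f',p')\ge\Gamma\,\Psi(f,p)$ is admissible. We claim that
\begin{equation}\label{EqGoal}
L_X(f,p)\le3^t\Gamma^2\Lambda.
\end{equation}

Case 1) $(q\lambda)^p\le\Gamma$. By Lemma~\ref{LemCover} and \eqref{EqZero}, $L_X(f,p)\le3^t\Gamma L_X(f,0)\le3^t\Gamma\cdot48^t\Lambda$.

Case 2) $q\lambda\le\Gamma<(q\lambda)^p$. Let $j\le p$ be the least integer with $(q\lambda)^j>\Gamma$. Then $(q\lambda)^j\le\Gamma^2$. The type $(f,p-j)$ is admissible, since $\Psi(f,p-j)=(q\lambda)^j\Psi(f,p)$. Lemma~\ref{LemCover} now gives \eqref{EqGoal}.

Case 3) $p\ge1$ and $q\lambda>\Gamma$. Here $(f,p-1)$ is admissible. We may assume that $(f,p)$ is not, and so \eqref{EqBranch} applies. We bound each of its two terms by $3^t\Gamma\Lambda$. If $f\ge1$, then $\Psi(f-1,p)=\lambda\Psi(f,p)$. Hence either $(f-1,p)$ is admissible, or $\lambda<\Gamma$ and Lemma~\ref{LemCover} gives
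$$L_X(f-1,p)\le3^t\lambda L_X(f,p-1)\le3^t\Gamma\Lambda.$$
Similarly, $\Psi(f+1,p-1)=q\Psi(f,p)$. Hence either $(f+1,p-1)$ is admissible, or $q<\Gamma$ and
$$L_X(f+1,p-1)\le3^tqL_X(f,p-1)\le3^t\Gamma\Lambda.$$
Therefore $L_X(f,p)\le9^t\Gamma\Lambda$.

Thus \eqref{EqGoal} holds in every case, and $|X|\le12^tL_X(f,p)\le(36\cdot324^2)^t\Lambda\le2^{22t}\Lambda$.
\end{proof}

\begin{remark}\label{RemErasures}
Let $a$ be the largest integer for which $(a,0)$ is admissible. If $(f,p)$ is admissible, then so is $(f+p,0)$ by Lemma~\ref{LemCover}, and hence $f+p\le a$. The same lemma and Theorem~\ref{ThmMain} yield
$$L_C(a,0)\le\LL_C(N)\le2^{24t}\lambda^{t_s}L_C(a,0).$$
So, up to a factor independent of $q$, the $N$ channels act on every code as one channel with $a$ erasures and \emph{no} substitutions. This is the counterpart of \cite[Theorem 2]{JLLq} in the presence of substitutions. For a linear code over a field of order $q$, we have $L_C(a,0)=q^r$, where $r$ is the largest dimension of a subcode supported on $a$ coordinates.
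\end{remark}

The factor in Theorem~\ref{ThmMain} has to be exponential in $t$, already for binary substitution channels.

\begin{theorem}\label{ThmSharp}
Let $q=2$, $t_e=0$ and $n=t+1=8k$. There are a code $C$ and a number $N$ such that $\Lambda_C(N)=1$ and $\LL_C(N)=2^{(t+1)/8}$.
\end{theorem}
\begin{proof}
The usual entropy estimate gives $V_2(8k,2k)\le2^{7k}$. By the Gilbert bound, there is a code $C$ with $2^k$ words and minimum distance at least $2k+1$. Let $Y$ consist of all words except the complements of the codewords, so that $N=2^n-2^k$. As $t=n-1$, we have $T(Y)=C$.

For a type $(f,p)$,
$$M(f,p)=2^fV_2(n-f,n-1-f-p)=2^n-2^fV_2(n-f,p)\le2^n-2^{f+p}.$$
An admissible type therefore has $f+p\le k$ and $f+2p\le2k$. A ball of such a type contains at most one codeword.
\end{proof}

\section{Codes with a given minimum distance}\label{SecDistance}

By Theorem~\ref{ThmMain}, estimating $\LL(d,N)$ amounts to packing codewords into a single ball. For this, an anticode bound and a greedy construction are accurate enough. Define
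\begin{equation}\label{EqRho}
\rho(d,N)=\max_{(f,p)\text{ admissible}}\ \ \min_{\substack{(f',p')\preceq(f,p)\\ f'+2p'<d}}\ q^{f+p-f'-p'}\lambda^{p-p'}.
\end{equation}

\begin{theorem}\label{ThmFormula}
Under the assumptions of Theorem~\ref{ThmMain}, for every $d\ge1$ we have
$$18^{-t}\rho(d,N)\le\LL(d,N)\le2^{24t}\rho(d,N).$$
\end{theorem}
\begin{proof}
If $C$ has minimum distance at least $d$ and $f'+2p'<d$, then $L_C(f',p')=1$. Lemma~\ref{LemCover} gives $\Lambda_C(N)\le3^t\rho(d,N)$, and the upper bound follows from Theorem~\ref{ThmMain}.

For the lower bound, let $(f,p)$ be admissible and $|E(\bz)|=f$. Let $S=\{\bx\in\Z_q^n\mid\Delta(\bx,\bz)=p\}$. By \eqref{EqBinom},
$$|S|=q^f\binom{n-f}{p}(q-1)^p\ge2^{-t}q^{f+p}\lambda^p.$$
For $\bx\in S$, let $P(\bx)$ be the set of the $f+p$ coordinates with $x_i\ne z_i$. Given $\bx,\bx'\in S$, put $p'=|P(\bx')\setminus P(\bx)|=|P(\bx)\setminus P(\bx')|$. Let $f'$ be the number of coordinates of $P(\bx)\cap P(\bx')$ in which the two words differ. Then $(f',p')\preceq(f,p)$ and $d(\bx,\bx')=f'+2p'$.

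For a fixed $\bx$, we can describe $\bx'$ as follows. First we declare each coordinate of $P(\bx)$ dropped, changed or unchanged. This can be done in at most $3^t$ ways, and it determines $f'$ and $p'$. Then we choose the $p'$ new coordinates and the $f'+p'$ new symbols, in at most $3^t\lambda^{p'}q^{f'+p'}$ ways. So at most $9^t\max q^{f'+p'}\lambda^{p'}$ words of $S$ are at distance less than $d$ from $\bx$, where the maximum is over the types in the minimum in \eqref{EqRho}.

A greedy choice now gives a code in $K_p(\bz)$ with minimum distance at least $d$ whose size is at least $18^{-t}$ times that minimum. The claim follows from \eqref{EqLower}.
\end{proof}

In particular, the formula tells us exactly when the list is bounded.

\begin{corollary}\label{CorRegimes}
Let $r$ and $a$ be the largest integers for which the types $(0,r)$ and $(a,0)$ are admissible.
\begin{itemize}
\item[(i)] We have $\LL(d,N)=\Theta\big(n^{\max\{0,\,r-\lfloor(d-1)/2\rfloor\}}\big)$, with constants depending only on $q$ and $t$. The exponent is zero if and only if $N>V_q(n,t_e,t_s-\lceil d/2\rceil)$.
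\item[(ii)] We have $\LL(d,N)=\Theta\big(q^{\max\{0,\,a-d+1\}}\big)$, with constants depending only on $n$. The exponent is zero if and only if $d>t$ or $N>M(d,0)$.
\item[(iii)] If $N>M(f,p)$ for all types with $f+2p=d$, then $\LL(d,N)\le2^{22t}$. Otherwise $\LL(d,N)\ge\min\{q,\lfloor n/t\rfloor\}$.
\end{itemize}
\end{corollary}
\begin{proof}
By Lemma~\ref{LemCover}, every type below an admissible type is admissible. Since $(0,p)\preceq(f,p)$ and $(f+p,0)\preceq(f,p)$, the largest values of $p$ and $f+p$ over the admissible types are $r$ and $a$.

In (i), the powers of $q$ in \eqref{EqRho} are bounded, and $p'$ is largest for $(f',p')=(0,\min\{p,\lfloor(d-1)/2\rfloor\})$. Note also that $M(0,p)=V_q(n,t_e,t_s-p)$. In (ii), the powers of $\lambda$ are bounded, and $f'+p'$ is largest for $(f',p')=(\min\{f+p,d-1\},0)$.

For (iii), passing from $(f,p)$ to $(f-1,p)$ or to $(f+1,p-1)$ preserves admissibility and lowers $f+2p$ by one. So under the first hypothesis all admissible types have $f+2p<d$, and $\Lambda_C(N)=1$. Otherwise, let $(f,p)$ be admissible with $f+2p=d$, and let $s=\min\{q,\lfloor\lambda\rfloor\}$. As $f+sp\le n$, we can choose $s$ disjoint blocks of $p$ coordinates after the first $f$ coordinates. Let the $i$th word have the symbol $i-1$ in the first $f$ coordinates, ones on the $i$th block and zeros elsewhere. These $s$ words have pairwise distance $d$ and lie in one ball of type $(f,p)$.
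\end{proof}

For $q=2$, $t_e=0$ and odd $d$, part (i) is the estimate $\Theta(n^a)$ quoted from \cite{JLL1}. It also extends the threshold of Theorem~\ref{ThmKnown} to channels with erasures.

When $n$ and $q$ grow together, the list can be governed by a type with both $f$ and $p$ positive. For example, take $t_e=0$, $e=1$, $\ell=3$ and $N=V_q(n,2)+1$ as in Theorem~\ref{ThmKnown}, so that $t=4$, $d=3$ and $N=\Theta(q^2n^2)$. No type with $p\ge2$ is admissible. For the remaining types with $f+2p\ge3$, the orders of magnitude are as follows.
$$\begin{array}{l|ccccc}
(f,p)&(3,1)&(4,0)&(2,1)&(3,0)&(1,1)\\ \hline
M(f,p)&q^3&q^4&q^3n&q^4n&q^3n^2\\
\text{minimum in \eqref{EqRho}}&q^2\min\{q,n\}&q^2&q\min\{q,n\}&q&\min\{q,n\}
\end{array}$$
Let $n=\lfloor q^\theta\rfloor$ and $q\to\infty$. Then $\LL(3,N)$ is $\Theta(q^2n)$ for $0<\theta<1/2$, it is $\Theta(q^2)$ for $1/2<\theta<1$, and it is $\Theta(q)$ for $\theta>1$.

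\section{Decoding algorithm}\label{SecDecoding}

We now compute $T(Y)$ with the help of a decoder $\mathcal D_C$ for one channel. We assume that, given a ball $K_p(\bz)$ of admissible type, $\mathcal D_C$ returns $C\cap K_p(\bz)$ in time $\com(\mathcal D_C)$. Note that the decoder must handle erasures. Operations on symbols have unit cost, and a ball is stored as its centre and radius. Let $N\ge2$ and
$$k=\lceil\log_qN\rceil,\qquad h=t_e+\min\{k,t_s\}.$$
Steps 2--4 of Algorithm~\ref{AlgList} exploit two outputs that are far apart, as was done for binary codes in \cite{YB} and for Reed--Solomon codes in \cite{SCKY}.

\begin{algorithm}
\caption{List reconstruction in $\Z_q^n$}\label{AlgList}
\begin{algorithmic}[1]
\State Fix $\by_0\in Y$
\If{$k\le t_s$ and some $\by\in Y$ differs from $\by_0$ in at least $2k-1$ coordinates erased in neither}
\State Let $D$ be a set of $2k-1$ such coordinates
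\State $\KK=\{K_{t_s-k}(\bz)\mid \bz$ arises from $\by_0$ or $\by$ by erasing $k$ coordinates of $D\}$
\Else
\State $\KK=\{K_{t_s}(\by_0)\}$
\While{there are $K_p(\bz)\in\KK$ with $p>t_s-k$ and $\by\in Y\setminus O_p(\bz)$}
\State Replace $K_p(\bz)$ in $\KK$ by the balls given by Lemma~\ref{LemBranch}
\EndWhile
\EndIf
\State Apply $\mathcal D_C$ to every ball of $\KK$
\State \Return the codewords found which lie in $K_{t_s}(\by)$ for all $\by\in Y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThmAlg}
Algorithm~\ref{AlgList} returns $T(Y)$. It calls $\mathcal D_C$ at most $(3h+1)^{2h}$ times, and only on balls of admissible type. In particular,
$$\LL_C(N)\le(3h+1)^{2h}\Lambda_C(N).$$
Its complexity is $O\big((3h+1)^{2h}(\com(\mathcal D_C)+\Lambda_C(N)\,nN)\big)$.
\end{theorem}
\begin{proof}
For a ball $K_p(\bz)$ of type $(f,p)$, choose $t-p$ coordinates which include $E(\bz)$, erase $t_e$ of them and fill the others arbitrarily. This shows that $M(f,p)\ge q^{t_s-p}$. Hence every type with $p\le t_s-k$ is admissible.

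Suppose first that the condition of Step 2 holds. Every $\bx\in T(Y)$ differs from $\by_0$ or from $\by$ in at least $k$ coordinates of $D$, and so $\KK$ covers $T(Y)$. Its balls have at most $t_e+k$ erasures and radius $t_s-k$, so their types are admissible. Their number is at most $2\binom{2k-1}{k}\le4^h$.

Suppose then that the condition fails. We have $d(\by_0,\by)\le2h$ for all $\by\in Y$. Indeed, if $k\le t_s$, then this distance is at most $2t_e+2k-2$, and if $k>t_s$, then it is at most $2t=2h$. By Lemma~\ref{LemBranch}, the family $\KK$ covers $T(Y)$ at all times. When the loop ends, each ball has $p\le t_s-k$ or $Y\subseteq O_p(\bz)$, and hence its type is admissible.

Consider a chain of successive replacements. It contains at most $\min\{k,t_s\}$ erasing steps, since each of them lowers the radius. So at most $h$ coordinates are ever erased along it, counting those of $E(\by_0)$, and there are at most $h$ filling steps. The chain thus has length at most $2h$, and every centre $\bz$ on it satisfies $d(\bz,\by_0)\le h$. It follows that $d(\bz,\by)\le3h$ for all $\by\in Y$, and each ball is replaced by at most $3h+1$ balls. At the end we therefore have $|\KK|\le(3h+1)^{2h}$, and at most twice this number of balls have been created.

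Each ball needs to be compared with $Y$ only once, in time $O(nN)$. Each call of $\mathcal D_C$ returns at most $\Lambda_C(N)$ codewords, and each of these is tested in time $O(nN)$.
\end{proof}

For substitution channels we have $h\le\lceil\log_qN\rceil$. Thus, if $q\ge n$ and $N$ is bounded by a fixed power of $n$, then $\LL_C(N)$ and $\Lambda_C(N)$ agree up to a constant factor for \emph{every} $t$, even one proportional to $n$. This applies, for instance, to Reed--Solomon codes.

\section{Conclusion}\label{SecConclusion}

We have compared reconstruction from $N$ channels with erasures and substitutions to list decoding from one channel.
\begin{itemize}
\item For every code, the two list sizes agree up to a factor $2^{22t}$ once the single channel ranges over the admissible types. The best constant in the exponent lies between $1/8$ and $22$, and we do not know its value.
\item For codes with a given minimum distance, formula \eqref{EqRho} gives the worst-case list size up to a factor $2^{O(t)}$ for all lengths, alphabets and numbers of channels. It does not give the leading constants.
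\item The reduction can be carried out with $h^{O(h)}$ decoder calls, where $h=t_e+\min\{\lceil\log_qN\rceil,t_s\}$. This provides a $q$-ary list-decoding algorithm, as proposed in \cite{JLLq}, whenever the code has a list decoder for erasures and substitutions. We leave open whether $2^{O(h)}$ calls suffice.
\end{itemize}

\end{document}
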